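# Exact Rates of Convergence for Classification with Multiple Decision Rules

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hard and soft classification can be joined by a spectrum of problems in which one margin function is fitted to $K$ boundaries of the conditional class probability. For a linear margin function, empirical risk minimization gives Manski's maximum score estimator at the hard end. At the soft end it gives monotone single-index least squares or, with likelihood weights, Cosslett's distribution-free maximum likelihood estimator. The first converges at rate $n^{-1/3}$, while the rates of the other two have been long-standing open questions. In this paper we determine the rate along the spectrum. Under a smooth single-index model, the error in the estimated direction is of exact order $\max\{(nK)^{-1/3},n^{-4/9}\}$. In particular, the two soft estimators converge at rate $n^{-4/9}$ and are not $\sqrt n$-consistent. We also derive their limiting distribution, which for one free coefficient is a scaled Chernoff distribution.

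## 1 Introduction

In binary classification, a hard classifier estimates a single decision boundary, and a soft classifier estimates the whole conditional class probability $p(x)$. Kimes, Hayes, Marron and Liu [1] connected the two tasks by cutting one margin function at $K$ thresholds, so as to recover the sets $\{p>\pi_k\}$. Their theoretical loss averages $K$ weighted 0–1 losses and tends to squared error as $K\to\infty$. Since all boundaries share a margin function, each carries information about it. This suggests a precise way to compare hard and soft classification: how much accuracy is gained by fitting more boundaries?

For linear margin functions, both ends of the spectrum are classical. One boundary gives the maximum score estimator [2], whose rate $n^{-1/3}$ and limiting distribution were found in [3]. A continuum of boundaries gives least squares in the monotone single-index model. Reweighting that continuum gives the estimator of Cosslett [4], which is also the maximum likelihood estimator in current status regression.

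Much less is known at the soft end. Consistency was shown in [4], and upper bounds of order $n^{-1/3}$ in [5, 6]. The rate $n^{-1/2}$ is attained by rank correlation [7], by smoothed likelihood [8], and by score equations built on the isotonic fit [9, 10]. Whether the least squares and likelihood estimators themselves attain it is raised as an open question in [9, 10, 11]. The exponent $9/20$ was proposed for least squares in the unpublished work [12]. To our knowledge, neither an exact rate nor a limiting distribution has been established.

We show that the error is of exact order $(nK)^{-1/3}$ until $K$ reaches $n^{1/3}$, and of exact order $n^{-4/9}$ from then on. The lower bound holds with probability arbitrarily close to one, at every distribution satisfying our assumptions. At the soft end we also identify the limit law.

Section 2 defines the estimators and states the assumptions. Section 3 presents the results, and Section 4 discusses their scope. All proofs are in the Supplementary Materials.

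## 2 Methodology

### 2.1 Multiple Decision Rules

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X=(X_0,Z)\in\mathbb R\times\mathbb R^d$ and $Y\in\{0,1\}$. We normalize the first coefficient of the margin function and write it as $X_0+\theta^\top Z$. The weighted 0–1 loss at level $\pi$ and threshold $\delta$ is
$$(1-\pi)Y\,\mathbf I\{X_0+\theta^\top Z\le\delta\}+\pi(1-Y)\,\mathbf I\{X_0+\theta^\top Z>\delta\}.$$
We integrate this loss against a measure $\nu$ on the levels, with one threshold per level. Let $\hat\theta$ be any minimizer of the resulting empirical risk, minimized jointly over $\theta\in\Theta$ and the thresholds. Two choices of $\nu$ are considered.

* **Finite $K$.** Here $\nu$ is uniform on $\{k/(K+1):1\le k\le K\}$. Up to a factor of two, this is the theoretical loss of [1].
* **$K=\infty$.** Here $\nu(d\pi)=w(\pi)\,d\pi$, where $w$ is positive and continuous on $(0,1)$ and $\pi(1-\pi)w(\pi)$ is bounded.

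When $K=\infty$, the thresholds describe the inverse of a monotone link, and the integrated loss is a proper scoring rule [13]. The weight $w=1$ gives least squares over $\theta$ and all monotone links. The weight $w=1/\{\pi(1-\pi)\}$ gives Cosslett's estimator.

The thresholds may be optimized one at a time, because the smallest optimal threshold is non-decreasing in $\pi$. Hence, with $\theta_0$ denoting the true coefficient, $\hat\theta$ maximizes
$$Q_n(\theta)=\int\{M_\pi(\theta)-M_\pi(\theta_0)\}\,\nu(d\pi),\qquad M_\pi(\theta)=\max_\delta\sum_{i=1}^n(Y_i-\pi)\mathbf I\{X_{0i}+\theta^\top Z_i>\delta\}.$$

### 2.2 Assumptions

Let $U=X_0+\theta_0^\top Z$. We assume the following throughout.

* **(A1)** The support of $X$ is a compact convex set with nonempty interior. On this set, $X$ has a positive Lipschitz density. After rescaling, $U$ has range $[0,1]$.
* **(A2)** $p(X)=\psi(U)$, where $\psi:[0,1]\to(0,1)$ has a positive Lipschitz derivative.
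* **(A3)** $\Theta$ is compact and contains $\theta_0$ in its interior.

The density of $U$, denoted by $f$, may vanish at the endpoints. A fixed number of boundaries belongs to the cube root theory of [3], so we let $K=K_n\to\infty$, arbitrarily slowly, or take $K=\infty$. Define
$$\kappa=\min\{K,n^{1/3}\},\qquad \rho_n=(n\kappa)^{-1/3},\qquad a_n=n\rho_n^2=\sqrt{n\rho_n/\kappa}.$$
Note that $a_n\ge n^{1/9}$. With $w=1$ when $K$ is finite, define the positive definite matrix
$$\Gamma=\frac12\int_0^1 w(\psi(u))\,\psi'(u)^2f(u)\operatorname{Var}(Z\mid U=u)\,du .$$

## 3 Statistical Properties

### 3.1 Expansion of the Empirical Risk

The first result separates $Q_n$ into a quadratic drift and a fluctuation that decreases with $\kappa$.

**Proposition 1.** *There are matrices $\Gamma_n\to\Gamma$ such that, for each $R\ge1$ and uniformly in $0<t\le Rn^{-1/3}$,*
$$\mathbb E\sup_{|\theta-\theta_0|\le t}\big|Q_n(\theta)+n(\theta-\theta_0)^\top\Gamma_n(\theta-\theta_0)\big|\le C_R\sqrt{nt/\kappa}+o(a_n).$$

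The intuition is as follows. Moving $\theta$ by $t$ reorders about $nt$ observations near each fitted threshold, which changes $M_\pi$ by about $\sqrt{nt}$. These changes average out over distinct thresholds. However many levels are requested, only about $n^{1/3}$ of the fitted thresholds are distinct, and the averaging stops there.

### 3.2 Rates of Convergence

The drift and the fluctuation balance at $t=\rho_n$. Our main theorem states that this is the exact order of the error.

**Theorem 1.** *For every $\varepsilon>0$ there are $0<c<C<\infty$ such that*
$$\liminf_{n\to\infty}\mathbb P\big\{c\rho_n\le|\hat\theta-\theta_0|\le C\rho_n\big\}\ge1-\varepsilon .$$

**Corollary 1.** *The monotone single-index least squares estimator and Cosslett's estimator have error of exact order $n^{-4/9}$. For both, $\sqrt n\,|\hat\theta-\theta_0|\to\infty$ in probability.*

The lower bound is proved by altering the sample near a few randomly chosen thresholds. The alteration increases $Q_n$ away from $\theta_0$, but is almost undetectable once its scale is randomized. This combines the coupling approach to fluctuation bounds in [14] with the mixture method of nonparametric testing [15].

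The order $(nK)^{-1/3}$ is also a barrier for any method that assumes only $K$ parallel boundaries. To see this, extend $\psi$ slightly beyond $[0,1]$, and replace $\psi(U)$ by $\psi(U+tZ_1)$ on the strips $|U-\psi^{-1}(\pi_k)|\le t\|Z_1\|_\infty$, where $Z_1$ is the first coordinate of $Z$. All $K$ boundaries of the new law have coefficient $\theta_0+te_1$. Its Kullback–Leibler divergence from the original law is $O(Kt^3)$. By Le Cam's two-point method, no estimator has error $o_P((nK)^{-1/3})$ uniformly over these laws.

### 3.3 Limiting Distribution

The limit at the soft end has two ingredients. The first measures how many levels share a threshold. For two-sided Brownian motion $B$, let $\tau(a)=\operatorname{argmax}_y\{B(y)-(y-a)^2\}$. This is the pure jump process of [16], and
$$\chi=\int_{\mathbb R}\mathbb P\{\tau(a)=\tau(0)\}\,da\in(0,\infty).$$

The second describes the effect of reordering at one threshold. Let $\mathcal R$ be a two-sided three-dimensional Bessel process, and let $\mu_u$ be the law of $Z$ given $U=u$. For $s\in\mathbb R^d$, let $\mathbb B_{u,s}$ be an independent centered Gaussian process with covariance
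$$\mathbb E\,\mathbb B_{u,s}(x)\mathbb B_{u,s}(x')=\int\operatorname{Cov}_{\mu_u}\big(\mathbf I\{y+s^\top Z>x\},\mathbf I\{y+s^\top Z>x'\}\big)\,dy.$$
Define
$$\xi_u(s)=\max_{x\in\mathbb R}\Big\{\mathbb B_{u,s}(x)-\int\mathcal R(x-s^\top z)\,\mu_u(dz)\Big\},$$
$$v(s)=4^{1/3}\chi\int_0^1w(\psi)^2\{\psi(1-\psi)\psi'\}^{4/3}f^{2/3}\;\mathbb E\,\xi_u(s)^2\,du ,$$
where $\psi$, $\psi'$ and $f$ are evaluated at $u$.

**Theorem 2.** *Let $K=\infty$. Then*
$$n^{4/9}(\hat\theta-\theta_0)\ \xrightarrow{d}\ \operatorname*{argmax}_{s\in\mathbb R^d}\{\mathbb W(s)-s^\top\Gamma s\},$$
*where $\mathbb W$ is the centered Gaussian process with $\mathbb W(0)=0$ and $\mathbb E\{\mathbb W(s')-\mathbb W(s)\}^2=v(s'-s)$. Moreover, $0<v(s)<\infty$ for $s\ne0$. When $d=1$, the limit is distributed as $\{v(1)/\Gamma^2\}^{1/3}\tau(0)$.*

Thus, for $d=1$, the soft estimators have the same Chernoff limit as the maximum score estimator, up to scale, but reach it at a faster rate.

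## 4 Discussion

In the framework of [1], the boundaries act on the estimated direction like independent replications of the sample, up to about $n^{1/3}$ of them. Beyond this point the rate no longer improves. Exact minimization of a soft loss therefore remains a nonregular procedure, and the modifications in [8, 9, 10] improve its rate as well as simplify its analysis. The gap to $n^{-1/2}$ is only a factor $n^{1/18}$, which would be difficult to detect by simulation.

Our results concern exact minimizers with free thresholds, for a fixed smooth model with binary response. They do not cover the convex surrogates of [1], real-valued responses, or links that reach $0$ or $1$. We also do not claim that the upper bound is uniform over all laws with $K$ parallel boundaries.

# SUPPLEMENTARY MATERIALS

## S1 Preliminaries

We change coordinates so that $\theta_0=0$, the margin function is $U+\theta^\top Z$, and $|Z|\le1$. Put $h=n^{-1/3}$ and $J=\psi([1/4,3/4])$. Constants may depend on the model, on $w$, on $R$ and on a moment order $q\ge2$. For large $n$ and every interval $I$,
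$$\int_I\pi(1-\pi)\,d\nu\le C(|I|+1/\kappa),\qquad \nu(J)\ge c.\tag{S1}$$

### S1.1 Sampling

Besides the sample of size $n$, we use a *Poisson sample*, whose size is Poisson with mean $n$. Two standard facts are needed.

**(F1)** Consider functions $(y-\pi)(\mathbf I_A-\mathbf I_{A'})$, with $A,A'$ halfspaces, that all vanish outside one set of probability $\alpha$. Let $\zeta$ be the supremum of the absolute values of their centered sample sums. Under either sampling scheme $\mathbb E\zeta^2\le Cn\alpha$, and $\|\zeta\|_q\le C\sqrt{n\alpha}$ if $n\alpha\ge c$. This follows from [17, Theorem 2.14.1] by conditioning on the number of points in the set.

**(F2)** Let $A$ have probability $\alpha<1$, and let $N_A$ count the points in $A$. The law of these points under fixed-size sampling has density
$$\frac{\mathbb P\{\mathrm{Poi}(n(1-\alpha))=n-N_A\}}{\mathbb P\{\mathrm{Poi}(n)=n\}}\le C(1-\alpha)^{-1/2}$$
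with respect to their law under Poisson sampling. We use this to return to fixed $n$, in the manner of [18].

### S1.2 Geometry

Let $g$ be the density of $(U,Z)$, and put $e(u)=\min(u,1-u)$.

**(G1)** If an interval $I\subset[0,1]$ has midpoint $u$, then $\mathbb P(U\in I)\asymp|I|f(u)$, and $f\le C_Af(u)$ within distance $A|I|$ of $u$.

Indeed, by Brunn's theorem, $f$ is comparable to the $d$th power of a non-negative concave function.

**(G2)** If $\eta=|x-u|+|\theta|\le c\,e(u)$, then
$$\int|g(x-\theta^\top z,z)-g(u,z)|\,dz\le Cf(u)\,\eta/e(u).$$

To see this, note that the support contains a ball of radius $c\,e(u)$ around some point $(u,z_u)$. The gauge of the support about this point is therefore $C/e(u)$-Lipschitz. Hence the support of $z\mapsto g(x-\theta^\top z,z)$ lies between the dilations of the support of $g(u,\cdot)$ about $z_u$ by the factors $1\pm C\eta/e(u)$. Since $g$ is Lipschitz and bounded below on its support, (G2) follows.

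### S1.3 Localization

Let $u_\pi=\psi^{-1}(\pi)$, taken to be $0$ or $1$ when $\pi$ is below or above the range of $\psi$. Define
$$H_\pi(\theta,\delta)=\sum_i(Y_i-\pi)\big(\mathbf I\{U_i+\theta^\top Z_i>\delta\}-\mathbf I\{U_i>u_\pi\}\big),\qquad m_\pi(\theta)=\max_\delta H_\pi(\theta,\delta).$$
Then $Q_n(\theta)=\int\{m_\pi(\theta)-m_\pi(0)\}\,d\nu$ and $m_\pi(0)\ge0$. If $A$ is the set on which the two indicators differ, then
$$\mathbb EH_\pi(\theta,\delta)=-n\,\mathbb E\{|\psi(U)-\pi|\mathbf I_A\}\le-cn\,\mathbb E\{|U-u_\pi|\mathbf I_A\}.\tag{S2}$$

Define $u_-$ by $nu_-^2\,\mathbb P(U\le u_-)=n^{1/10}$, and define $u_+$ near $1$ symmetrically. Then $u_-\to0$ and $u_-\ge cn^{1/30}h$. We call $\pi$ *interior* if $u_-\le u_\pi\le u_+$. For such a level, put
$$n_\pi=nf(u_\pi),\qquad h_\pi=n_\pi^{-1/3}\ge ch .$$
By (G1), $e(u_\pi)\ge cn^{1/30}h_\pi$.

**Lemma 1.** *Under either sampling scheme, the following hold.*

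*(a) For all $\pi$ and $t\ge h$, $\ \mathbb E\sup_{|\theta|\le t,\,\delta}\{H_\pi-\frac12\mathbb EH_\pi\}\le C\sqrt{nt}$.*

*(b) For all $\pi$, $\ \mathbb E\sup_{|\theta|\le Rh}|m_\pi(\theta)|\le C/h$.*

*(c) For interior $\pi$, except with probability $Cr^{-q}$, all maximizers of $H_\pi(\theta,\cdot)$ for all $|\theta|\le Rh$ lie within $rh_\pi$ of $u_\pi$.*

*Proof.* When $|\theta|\le t$, we may restrict $\delta$ to $[-t,1+t]$. For $\ell\ge8t$, let $\alpha_\ell=\mathbb P(|U-u_\pi|\le3\ell)$. Let $\zeta_\ell$ be the supremum of $|H_\pi-\mathbb EH_\pi|$ over $|\theta|\le t$ and $|\delta-u_\pi|\le2\ell$. It obeys (F1) with $\alpha=\alpha_\ell$.

If $|\delta-u_\pi|\ge\ell$, the indicators differ on a slab $\{U\in I\}$, where $I\subset[0,1]$ has length $\ell/4$ and distance $\ell/2$ from $u_\pi$. By (S2) and (G1), $\mathbb EH_\pi\le-cn\ell\alpha_\ell$.

Summing over dyadic $\ell\ge 8t$ bounds the left side of (a) by
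$$C\sqrt{nt}+\sum_\ell\mathbb E(\zeta_\ell-cn\ell\alpha_\ell)_+\le C\sqrt{nt}+\sum_\ell C/\ell\le C\sqrt{nt}.$$

Part (a) bounds $m_\pi$ from above. If $\pi$ is outside the range of $\psi$, then $m_\pi\ge0$. Otherwise $m_\pi(\theta)\ge H_\pi(\theta,u_\pi)$, whose mean and fluctuation are both $O(1/h)$. This proves (b).

For (c), take $t=Rh$. By (G1), $n\alpha_\ell\ge cn_\pi\ell$ and $\mathbb EH_\pi(\theta,u_\pi)\ge-Cn_\pi h_\pi^2$. For large $\ell/h_\pi$, a maximizer at distance between $\ell$ and $2\ell$ thus forces $\zeta_\ell\ge cn\ell\alpha_\ell$. This has probability at most $C(\ell/h_\pi)^{-3q/2}$. Summing over dyadic $\ell\ge rh_\pi$ completes the proof. ∎

Choose powers of two $r_0$ and $\bar r\asymp n^{1/90}$, with $r_0$ constant and $r_0h_\pi\ge2Rh$ for all interior $\pi$. For $r_0\le r\le\bar r$, let $m^r_\pi(\theta)$ be the maximum of $H_\pi(\theta,\cdot)$ over the *window* $|\delta-u_\pi|\le rh_\pi$, and let $\delta^r_\pi(\theta)$ be its smallest maximizer. Both depend only on points with $|U-u_\pi|\le2rh_\pi$ when $|\theta|\le Rh$. Since $\bar rh_\pi=o(e(u_\pi))$, (G2) applies throughout every window.

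## S2 Proof of Proposition 1

The three lemmas of this section concern Poisson samples. The first is a ballot-type estimate.

**Lemma 2.** *Let $S$ be a possibly inhomogeneous compound Poisson process with $S(0)=0$ and jumps bounded by $1$. Suppose its variance rate is at least $cN$ and its drift is at most $N\mu$ in absolute value. Then, for $x\ge0$,*
$$\mathbb P\Big\{\sup_{[0,\ell]}S\le x\Big\}\le C(x+1)\{\mu+(N\ell)^{-1/2}\}.$$

*Proof.* Let $y=c'/\{\mu+(N\ell)^{-1/2}\}$ with $c'$ small. We may assume $x+1\le y$. Let $\varsigma$ be the smaller of $\ell$ and the exit time from $[-y,x]$.

The function $\phi(s)=(x+1-s)(s+y+1)$ is non-negative at $S(\varsigma)$. Before time $\varsigma$, the drift of $\phi(S)$ is at most $2yN\mu-cN\le-cN/2$. Optional stopping gives $N\,\mathbb E\varsigma\le C(x+1)y$. Since $y^2\le N\ell$, it follows that $\mathbb P(\varsigma=\ell)\le C(x+1)/y$.

Also, the non-negative variable $x+1-S(\varsigma)$ has mean at most $x+1+N\mu\,\mathbb E\varsigma\le C(x+1)$. Hence $\mathbb P\{S(\varsigma)<-y\}\le C(x+1)/y$. If $S$ stays at or below $x$, one of these two events occurs. ∎

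The next lemma controls the effect of changing the direction at the random location of the maximum.

**Lemma 3.** *Let $\pi$ be interior and $|\theta|,|\vartheta|\le Rh$. Suppose $|\theta-\vartheta|\le t$, where $1/n_\pi\le t\le r_0h_\pi$. Write $\delta^*=\delta^r_\pi(\theta)$.*

*(a) We have*
$$\Big\|\sup_{|\delta-\delta^*|\le t}|H_\pi(\vartheta,\delta)-m^r_\pi(\theta)|\Big\|_q\le Cr^4\sqrt{n_\pi t}.$$

*(b) Except with probability $C_rD^{-1/2}$, the point $\delta^r_\pi(\vartheta)$ lies within $Dt$ of $\delta^*$, and so does every $\delta$ in the window with $H_\pi(\theta,\delta)\ge m^r_\pi(\theta)-\sqrt{n_\pi t}$.*

*Proof.* Let $T=U+\theta^\top Z$ and $S=H_\pi(\theta,\cdot)$. The process $S$ has independent increments. Run in either direction, it satisfies the conditions of Lemma 2 with $N=n_\pi$ and $\mu=Crh_\pi$. For a stretch of length $\ell\le2rh_\pi$, we have $\mu\le Cr^{3/2}(n_\pi\ell)^{-1/2}$.

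Divide the window into consecutive cells $I_1,\dots,I_M$ with lengths in $[t/2,t]$. Let $I_j'$ and $I_j''$ be the enlargements of $I_j$ by $t$ and $2t$ on each side. Write $\omega_j\sqrt{n_\pi t}$ for the oscillation of $H_\pi$ over
$$(\{\theta\}\times I_j'')\cup(\{\vartheta\}\times I_j').$$
It depends only on points with $T\in I_j''$. The oscillation of the mean is $O(n_\pi t\,rh_\pi)$, so (F1) gives $\|\omega_j\|_q\le Cr$ for every $q$.

(a) Suppose $\delta^*\in I_j$. The supremum in (a) is then at most $\omega_j\sqrt{n_\pi t}$. Moreover, as we move outward from either end of $I_j''$ within the window, $S$ rises by at most this amount. The two outer stretches and $\omega_j$ are independent. By Lemma 2,
$$\mathbb E\big[\omega_j^q\,\mathbf I\{\delta^*\in I_j\}\big]\le\frac{Cr^3\,\mathbb E[\omega_j^q(1+\omega_j)^2]}{\sqrt{j(M+1-j)}}.$$
For the few cells next to an end of the window, the corresponding probability has simply been bounded by one. Since $\sum_j\{j(M+1-j)\}^{-1/2}\le C$, part (a) follows.

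(b) If the conclusion fails, then $\delta^*$ and an offending point lie, in some order, in cells $I_j$ and $I_k$ with $k-j\ge D-1$. On both $I_j''$ and $I_k''$, the process $S$ is then at least $m_\pi^r(\theta)-x\sqrt{n_\pi t}$, where $x=1+2\omega_j+2\omega_k$. When the offending point is $\delta^r_\pi(\vartheta)$, this follows from $m^r_\pi(\vartheta)\ge H_\pi(\vartheta,\delta^*)$.

We may take $D$ large. Split the stretch between the enlarged cells into thirds. Apply Lemma 2 to the two outer stretches and to the first and last thirds. Given these four pieces and $x$, the increment over the middle third must fall in an interval of length $2x\sqrt{n_\pi t}$. By the Berry–Esseen theorem, this has probability at most $Cx(k-j)^{-1/2}$. The probability attached to the pair $(j,k)$ is therefore at most
$$C_r\,\mathbb E(x^5)\;j^{-1/2}(k-j)^{-3/2}(M+1-k)^{-1/2}.$$
Summing over $j$ and then over $k-j\ge D-1$ proves (b). ∎

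The mean must be controlled much more accurately than the fluctuation at a single level. We do this by coupling.

**Lemma 4.** *Let $\pi$ be interior, $u=u_\pi$ and $|\theta|\le Rh$. Then*
$$\mathbb E\{m^{\bar r}_\pi(\theta)-m^{\bar r}_\pi(0)\}=-\tfrac n2\,\psi'(u)f(u)\,\theta^\top\operatorname{Var}(Z\mid U=u)\,\theta+O\big(\bar r^3/e(u)\big).$$

*Proof.* Put $\eta=\bar rh_\pi$, $e=e(u)$ and $x_\theta=u+\theta^\top\mathbb E(Z\mid U=u)$. Let $f_\theta$ be the density of $T=U+\theta^\top Z$. For $x$ in the window, (G2) and (A2) give
$$f_\theta(x)=f(u)\{1+O(\eta/e)\},\qquad \mathbb E(Y\mid T=x)=\pi+\psi'(u)(x-x_\theta)+O(\eta^2/e).$$
In the coordinate $y=\int_{x_\theta}^xf_\theta$, the points form a homogeneous Poisson process of rate $n$. Their labels have success probability $\pi+\psi'(u)y/f(u)+O(\eta^2/e)$. Only the error term depends on $\theta$.

On $|y|\le cf(u)\eta$, we can therefore couple the processes for $\theta$ and $0$ so that their locations agree and the expected number of unequal labels is $O(n_\pi\eta^3/e)=O(\bar r^3/e)$. Changing one label changes the maximum of $H_\pi(\theta,\cdot)-H_\pi(\theta,x_\theta)$ over this range by at most one. By Lemma 1(c) with large $q$, using this range in place of the window changes expectations by $o(1)$.

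Finally, $H_\pi(0,x_0)=0$, and (G2) gives
$$\mathbb EH_\pi(\theta,x_\theta)=-n\int\!\!\int_u^{x_\theta-\theta^\top z}\{\psi(x)-\pi\}g(x,z)\,dx\,dz=-\tfrac n2\,\psi'(u)f(u)\,\theta^\top\operatorname{Var}(Z\mid U=u)\,\theta+O(1/e).$$
This proves the lemma. ∎

We now prove the proposition in three steps.

**Step 1: levels that are not interior.** We treat $\pi<\psi(u_-)$, the other end being symmetric. Up to a term free of $\theta$, $m_\pi(\theta)$ equals
$$m^-_\pi(\theta)=\max_\delta\sum_i(\pi-Y_i)\mathbf I\{U_i+\theta^\top Z_i\le\delta\}\in[0,\pi n].$$
Halfspaces cut out polynomially many subsets of the sample. By Hoeffding's inequality, except with probability $n^{-2}$, each such subset with $k$ points satisfies $\sum\{\psi(U_i)-Y_i\}\le C\sqrt{k\log n}$. On this event, for all $\theta$ and all $s>0$,
$$m^-_\pi(\theta)\le\frac{C\log n}{s}+\sum_{i=1}^n\{\pi+s-\psi(U_i)\}_+ .\tag{S3}$$

First let $\pi\le\psi(0)-u_-$, and take $s=\psi(0)-\pi$. The sum in (S3) vanishes. If also $\pi\le\psi(0)/2$, only subsets with $k\le C\log n$ can have a positive sum, so $m^-_\pi\le C\pi\log n$. By (S1), the expected contribution of these levels, uniformly over all of $\Theta$, is at most
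$$C\log n\,\{\log n+1/(\kappa u_-)\}=o(a_n).\tag{S4}$$

The remaining levels have mass $O(u_-+1/\kappa)$. For them, take $s=u_-$. By (S3), (G1) and Lemma 1(b),
$$\mathbb E\sup_{|\theta|\le Rh}|m_\pi(\theta)-m_\pi(0)|\le C\min\{n^{1/10}/u_-,\,1/h\}.$$
Their total contribution is $O(n^{1/10}+1/(\kappa h))=o(a_n)$.

**Step 2: the mean.** By Lemma 1(c), replacing $m_\pi$ by $m_\pi^{\bar r}$ at interior levels costs $o(1)$ in expected supremum. Integrating Lemma 4 gives the drift $-n\theta^\top\Gamma_n\theta$, with $\Gamma_n\to\Gamma$. By (S1), the error is
$$O\big(n^{1/30}\log n+1/(\kappa h)\big)=o(a_n).$$

**Step 3: the fluctuation.** Work first with a Poisson sample. For a set $\Pi$ of interior levels, let
$$W_\Pi(\theta)=\int_\Pi\{m^{\bar r}_\pi(\theta)-\mathbb Em^{\bar r}_\pi(\theta)\}\,d\nu .$$
Fix $|\theta|,|\vartheta|\le Rh$ with $|\theta-\vartheta|=t$, and put $\Delta^r_\pi=m^r_\pi(\vartheta)-m^r_\pi(\theta)$. Lemma 3(a), used in both directions, gives $\|\Delta^r_\pi\|_q\le Cr^4(\sqrt{n_\pi t}+1)$. By Lemma 1(c) and Hölder's inequality,
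$$\|\Delta^{2r}_\pi-\Delta^r_\pi\|_q\le Cr^{-3}(\sqrt{n_\pi t}+1).\tag{S5}$$

For fixed $r$, divide the levels into consecutive blocks of local length $Crh_\pi$. The terms from even-numbered blocks are independent, as are those from odd-numbered blocks. Each block has mass $O(rh_\pi+1/\kappa)$, and $n_\pi h_\pi\le Cnh\le Cn/\kappa$. Apply the Marcinkiewicz–Zygmund inequality to $\Delta_\pi^{r_0}$ and to each difference in (S5), and sum over dyadic $r$. This gives
$$\|W_\Pi(\vartheta)-W_\Pi(\theta)\|_q\le C\big\{\sqrt{\nu(\Pi)\,nt/\kappa}+1\big\}.\tag{S6}$$

Now chain over nets of the ball of radius $t$, with meshes $2^{-k}t$ down to $1/n$. The $k$th net has $O(2^{kd})$ points. For $q>10d$, (S6) bounds the expected maximal increment over the last net by $C\sqrt{nt/\kappa}+Cn^{1/10}$.

Moving by $1/n$ from a net point $\theta$ changes each $m^{\bar r}_\pi$ by at most the largest count in a slab $|U+\theta^\top Z-\delta|\le1/n$. The maximum of these counts over all net points and all $\delta$ has mean $O(\log n)$. Hence
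$$\mathbb E\sup_{|\theta|\le t}|W_\Pi(\theta)-W_\Pi(0)|\le C\sqrt{nt/\kappa}+o(a_n).$$

Finally, split the interior levels according to whether $u_\pi$ exceeds the median of $U$. Each half depends only on points in a set of probability at most $2/3$. By (F2), the last bound also holds for fixed sample size, with the same centering. This proves Proposition 1. ∎

## S3 Proof of Theorem 1

### S3.1 Upper Bound

For $\pi\in J$, the support contains a ball of fixed radius centered on $\{U=u_\pi\}$. The set $A$ in (S2) therefore has probability at least $c|\theta|$, for all $\theta\in\Theta$ and all $\delta$. Since $f$ is bounded, $\mathbb EH_\pi(\theta,\delta)\le-cn|\theta|^2$.

Combining this with Lemma 1(a), (S4) and $m_\pi(0)\ge0$, we obtain for $t\ge h$
$$\mathbb P\Big\{\sup_{t/2\le|\theta|\le t}Q_n(\theta)\ge0\Big\}\le C\frac{\sqrt{nt}}{nt^2}=C(t/h)^{-3/2}.$$
Since $Q_n(\hat\theta)\ge0$, summation over dyadic $t$ shows that $|\hat\theta|\le Rh$ with probability close to one when $R$ is large.

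Within this ball, Proposition 1 bounds the probability that $2^j\rho_n<|\hat\theta|\le2^{j+1}\rho_n$ by $C_R2^{-3j/2}$. Thus $\hat\theta=O_P(\rho_n)$.

### S3.2 Lower Bound

Fix $\varepsilon>0$. Let $\mathcal F$ be the $\sigma$-field generated by the pairs $(U_i,Y_i)$. By (A2), the $Z_i$ are independent given $\mathcal F$, with laws $\mu_{U_i}$. Let $\delta_\pi$ be the smallest maximizer of $H_\pi(0,\cdot)$ in $[0,1]$. It is $\mathcal F$-measurable and non-decreasing in $\pi$.

**Step 1: selecting thresholds.** Divide $J$ into at most $\kappa$ blocks of length $1/\kappa$, the last possibly shorter. Consider a block with left endpoint $\pi_0$. By monotonicity and Lemma 1(c), all its thresholds lie within $D/\kappa$ of $u_{\pi_0}$, with probability close to one for large $D$.

We claim that, on this event, the number of distinct thresholds used by $\nu$ in the block has expectation at most $C_D$. If $K\le n^{1/3}$, the block contains at most three atoms. Otherwise it has length at most $h$. A data point $u$ that serves as one of its thresholds must then satisfy, for all $0<x\le h$,
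$$\sum_{u<U_i\le u+x}(\pi_0-Y_i)\le0,\qquad\sum_{u-x<U_i<u}(Y_i-\pi_0-h)\le1 .$$
For a Poisson sample and fixed $u$, these two events are independent. Each has probability at most $C_Dh$ by Lemma 2. By the Mecke formula, the expected number of such points within $Dh$ of $u_{\pi_0}$ is at most $C_D\,nh\cdot h^2=C_D$. The claim follows from (F2).

By Markov's inequality, with probability at least $1-\varepsilon$, half of $\nu(J)$ lies in blocks whose thresholds are localized and bounded in number. Among these blocks, keep the heaviest residue class modulo a large constant. From each block kept, take the threshold shared by the largest mass of levels.

This gives $\mathcal F$-measurable points $b_1,\dots,b_N$, with $N\le\kappa$, at mutual distances at least $h$. It also gives disjoint sets $\Pi_j\subset J$ such that
$$\delta_\pi=b_j\ \text{ on }\Pi_j,\qquad\nu(\Pi_j)\le C/\kappa,\qquad\sum_j\nu(\Pi_j)\ge\gamma,$$
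where $\gamma=\gamma(\varepsilon)>0$.

Let $E\in\mathcal F$ be the event that this construction succeeds and that every interval in $[1/8,7/8]$ of length $\ell\ge n^{-1/2}$ contains between $cn\ell$ and $Cn\ell$ points with $Y_i=1$. Then $\mathbb P(E)\ge1-\varepsilon-o(1)$.

**Step 2: altering the sample.** By (A1), there are $c_0>0$ and $z_j\in[-1,1]$ such that both
$$Z_j^-=\{z:e_1^\top z<z_j-c_0\}\quad\text{and}\quad Z_j^+=\{z:e_1^\top z>z_j+c_0\}$$
have $\mu_u$-probability at least $c$ for $u$ near $b_j$.

Let $\lambda$ and then $L$ be large constants. For $1\le l\le L$, put $t_l=2^{-l}\rho_n$ and $\theta_l=t_le_1$. Alteration $l$ does nothing outside $E$. On $E$, it proceeds as follows.

1. Activate each $b_j$ independently with probability $\kappa^{-1/2}$.
2. For each active $b_j$, consider the points with $Y_i=1$, $|U_i-b_j|\le c_0t_l$ and $Z_i\in Z_j^-$. Independently, with probability $\lambda/\sqrt{nt_l}$, replace $Z_i$ by a draw from $\mu_{U_i}$ conditioned on $Z_j^+$.

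The neighborhoods of different $b_j$ are disjoint, because $\rho_n=o(h)$.

**Step 3: the criterion increases.** Stars denote quantities computed from the altered sample. Each $m_\pi(0)$ is unchanged. At $\theta_l$, a replacement moves a positive point to the right. Hence $H^*_\pi(\theta_l,\delta)\ge H_\pi(\theta_l,\delta)$ for *every* $\pi$ and $\delta$.

At $\delta=b_j+t_lz_j$, each replacement near $b_j$ adds $1-\pi$. By a binomial tail bound, on $E$ and outside an event of probability $o(1)$, every active $b_j$ receives at least $c\lambda\sqrt{nt_l}$ replacements.

Call $\pi\in J$ *good* if, in the original sample,
$$m_\pi(\theta_l)-H_\pi(\theta_l,\delta)\le D'\sqrt{nt_l}\quad\text{whenever }|\delta-\delta_\pi|\le t_l .$$
By Lemmas 1(c) and 3(a) and by (F2), the probability that $\pi$ is not good is small for large $D'$. The bound is uniform in $\pi$ and does not depend on $l$ or $L$. Choose $D'$ so that, with probability at least $1-\varepsilon$, the levels that are not good have mass at most $\gamma/2$.

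Given such a sample in $E$, the good mass in the active sets $\Pi_j$ has mean at least $\gamma/(2\sqrt\kappa)$ and variance $O(\kappa^{-3/2})$. It therefore exceeds $\gamma/(4\sqrt\kappa)$ with probability tending to one. On these events, if $c\lambda>D'$,
$$Q^*_n(\theta_l)\ge Q_n(\theta_l)+\tfrac\gamma4(c\lambda-D')\sqrt{nt_l/\kappa}.$$
Since $nt_l^2\le\sqrt{nt_l/\kappa}$, Proposition 1 gives $Q_n(\theta_l)\ge-(C/\varepsilon)\sqrt{nt_l/\kappa}$ with probability at least $1-\varepsilon-o(1)$. We can thus fix $\lambda$, independently of $L$, so that for every $l\le L$,
$$\mathbb P\{Q^*_n(\theta_l)\ge2^{-L/2}a_n\}\ge1-3\varepsilon-o(1).\tag{S7}$$

**Step 4: a random alteration is almost undetectable.** Condition on $\mathcal F$ and suppose $E$ holds. Let $A_{jl}$ index the positive points within $c_0t_l$ of $b_j$. Alteration $l$ has likelihood ratio
$$\Lambda_l=\prod_{j=1}^N\Big[1-\kappa^{-1/2}+\kappa^{-1/2}\prod_{i\in A_{jl}}\Big(1+\frac{\lambda\varphi_i}{\sqrt{nt_l}}\Big)\Big],$$
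where
$$\varphi_i=\frac{\mu_{U_i}(Z_j^-)}{\mu_{U_i}(Z_j^+)}\,\mathbf I\{Z_i\in Z_j^+\}-\mathbf I\{Z_i\in Z_j^-\}.$$
The $\varphi_i$ are independent, bounded and centered. Also $|A_{jl}\cap A_{jk}|\le Cn\min(t_l,t_k)$. Therefore
$$\mathbb E(\Lambda_l\Lambda_k\mid\mathcal F)\le\Big[1+\kappa^{-1}\big\{\exp(C\lambda^22^{-|l-k|/2})-1\big\}\Big]^{\kappa}\le1+C_\lambda2^{-|l-k|/2}.$$
It follows that $\mathbb E(L^{-1}\sum_l\Lambda_l-1)^2\le C_\lambda/L$. For large $L$, the law of the sample altered at a uniformly chosen $l$ is within $\varepsilon$ of the original law in total variation.

By (S7), the *original* sample therefore satisfies
$$\max_{l\le L}Q_n(\theta_l)\ge2^{-L/2}a_n$$
with probability at least $1-4\varepsilon-o(1)$. For small enough $\eta$, Proposition 1 shows that $\sup_{|\theta|\le\eta\rho_n}Q_n(\theta)<2^{-L/2}a_n$ with probability at least $1-\varepsilon-o(1)$. When both events hold, no maximizer lies within $\eta\rho_n$ of zero. Since $\varepsilon$ is arbitrary, Theorem 1 follows. Corollary 1 is the case $\kappa=n^{1/3}$. ∎

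## S4 Proof of Theorem 2

We use the following result [19, 20]. If $\tau$ is the location of the maximum of $B$ on a compact interval, then as $\epsilon\to0$,
$$\epsilon^{-1/2}\{B(\tau+\epsilon x)-B(\tau)\}\Rightarrow-\mathcal R(x),\tag{S8}$$
locally uniformly in $x$. The convergence is mixing, meaning that it persists under conditioning on any fixed event of positive probability. By the Cameron–Martin theorem, the same holds when a smooth drift is added to $B$.

Put $t=\rho_n=n^{-4/9}$, so that $\sqrt{nt}=n^{5/18}$ and $a_n^2=nth$. Fix $s,s'$, let $\theta=ts$ and $\vartheta=ts'$, and write $\Delta_\pi=m^{\bar r}_\pi(\vartheta)-m^{\bar r}_\pi(\theta)$. Steps 1 and 2 use Poisson samples.

**Step 1: two nearby levels.** Fix $u\in(0,1)$, $\pi=\psi(u)$ and $a\in\mathbb R$. Write $f$ and $\psi'$ for their values at $u$, and put $\sigma^2=\pi(1-\pi)f$ and $T=U+\theta^\top Z$.

We can construct a Brownian motion $B$ such that, for $b\in\{0,a\}$ and uniformly for bounded $y$,
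$$H_{\pi+bh}(\theta,u+hy)-H_{\pi+bh}(\theta,u)=h^{-1}\{\sigma B(y)+fby-\tfrac12f\psi'y^2\}+o_P(\sqrt{nt}).\tag{S9}$$
To do so, apply Skorokhod embedding to the centered increments of $H_\pi(\theta,\cdot)$ over intervals of length $1/n$. There are $O(n^{2/3})$ of them, with bounded fourth moments and variances $\sigma^2+O(h)$. The embedding error is thus $O_P(n^{1/6}\log n)$. By the expansions in Lemma 4, the error in the drift is $O(nth)=O(n^{2/9})$. Changing the level adds $bh$ times a count, which differs from $fby/h$ by $O_P(1)$. We take $B$ conditionally independent of the $Z_i$ given the pairs $(T_i,Y_i)$.

Let $y_b$ maximize the expression in braces in (S9), and put $\delta_b=u+hy_b$. By (S9), $\delta_b$ maximizes $H_{\pi+bh}(\theta,\cdot)$ up to $o_P(\sqrt{nt})$ on any fixed window containing it. Lemmas 1(c) and 3(b) then place the maximizers for both $\theta$ and $\vartheta$ within $O_P(t)$ of $\delta_b$.

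Now condition on $B$ and the pairs $(T_i,Y_i)$. The $Z_i$ are independent. For $T_i=u+O(h)$, their laws are within $O(h)$ of $\mu_u$ in total variation, by (G2) and (A2). Write $H=H_{\pi+bh}$. For bounded $x$, the conditional mean of $H(\vartheta,\delta_b+tx)-H(\theta,\delta_b)$ is
$$\int\big\{H\big(\theta,\delta_b+t(x-(s'-s)^\top z)\big)-H(\theta,\delta_b)\big\}\,\mu_u(dz)+O_P(nth).$$
Apply (S9), and (S8) with $\epsilon=t/h$. After division by $\sigma\sqrt{nt}$, this mean converges to $-\int\mathcal R(x-(s'-s)^\top z)\,\mu_u(dz)$.

The centered remainder is a sum of independent bounded terms indexed by thresholds. Uniformly over intervals $I$ of length comparable to $t$ within $O(h)$ of $u$, we have $\sum_{T_i\in I}(Y_i-\pi)^2=\{1+o_P(1)\}\sigma^2n|I|$. By the functional central limit theorem for triangular arrays [17, Theorem 2.11.1], the normalized remainder converges conditionally to $\mathbb B_{u,s'-s}$. Maximizing over $x$ gives
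$$\Delta_{\pi+bh}/(\sigma\sqrt{nt})\Rightarrow\xi:=\xi_u(s'-s).$$

We also need the joint limit for the two levels. On $\{y_0=y_a\}$, the two local processes differ by $O_P(nth)$, so their limits coincide.

The event $\{y_0\ne y_a\}$ is a countable disjoint union of events on which $y_0$ and $y_a$ lie inside two fixed disjoint intervals. Brownian increments over these intervals are independent, and (S8) is mixing. The two Bessel limits are therefore independent. The two remainders involve disjoint sets of points, so their limits are independent as well. On this event we obtain two independent copies of $\xi$.

By (S5) and Lemma 3(a), all moments of $\Delta_\pi/\sqrt{nt}$ are bounded. By Lemma 4, $\mathbb E\Delta_\pi=o(\sqrt{nt})$. Hence $\mathbb E\xi=0$, and
$$\frac{\operatorname{Cov}(\Delta_\pi,\Delta_{\pi+ah})}{nt}\to\sigma^2\,\mathbb P(y_a=y_0)\,\mathbb E\xi^2.\tag{S10}$$
Brownian scaling gives
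$$\int\mathbb P(y_a=y_0)\,da=\chi\,\{4\pi(1-\pi)\psi'/f\}^{1/3}.\tag{S11}$$

**Step 2: summing over levels.** Let $\Pi_\varepsilon=\psi([\varepsilon,1-\varepsilon])$. By (S5), truncation at radius $r$ changes $\Delta_\pi$ by $O(r^{-3}\sqrt{nt})$ in $L^2$. Truncated variables are independent at levels more than $C_\varepsilon rh$ apart. The left side of (S10) is therefore bounded in absolute value by $C_\varepsilon(1+|a|)^{-3}$ on $\Pi_\varepsilon$.

By dominated convergence, (S11) and $d\pi=\psi'(u)\,du$,
$$a_n^{-2}\operatorname{Var}\{W_{\Pi_\varepsilon}(ts')-W_{\Pi_\varepsilon}(ts)\}\to v_\varepsilon(s'-s),$$
where $v_\varepsilon$ is $v$ with its integral restricted to $[\varepsilon,1-\varepsilon]$. Covariances of increments converge by polarization.

After truncation at $r$, any normalized linear combination of increments is a sum of $O(1/h)$ one-dependent terms, each with $L^4$ norm $O(\sqrt h)$. The central limit theorem for such arrays applies. The argument for (S6) bounds the normalized truncation error by $O(r^{-2})$ in $L^2$. Letting $r\to\infty$, the finite-dimensional distributions of
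$$a_n^{-1}\{W_{\Pi_\varepsilon}(ts)-W_{\Pi_\varepsilon}(0)\}\tag{S12}$$
converge to those of a centered Gaussian process with increment variance $v_\varepsilon$.

**Step 3: fixed sample size.** The process (S12) depends only on the points in $A=\{U\le1-\varepsilon/2\}$. Let $\alpha=\mathbb P(A)$ and $\bar N_n=(N_A-n\alpha)/\sqrt n$.

Change the Poisson intensity to $n+x\sqrt n$, with $x$ fixed. This affects none of the limits in Steps 1 and 2, and by Lemma 4 it changes the centering of the increments by $o(a_n)$. The corresponding likelihood ratio on $A$ is $\exp(x\bar N_n-x^2\alpha/2)+o_P(1)$.

Let $(W,\bar N)$ be any joint subsequential limit of finitely many coordinates of (S12) and of $\bar N_n$. By Le Cam's third lemma,
$$\mathbb E\{\phi(W)e^{x\bar N-x^2\alpha/2}\}=\mathbb E\phi(W)$$
for all $x$ and all bounded continuous $\phi$. Hence $W$ and $\bar N$ are independent.

By the local limit theorem, the density in (F2) is uniformly close to a bounded continuous function of $\bar N_n$. The limit of (S12) is therefore the same under fixed-size sampling.

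By (S6) and (F2), the interior levels outside $\Pi_\varepsilon$ contribute $O(\sqrt\varepsilon)+o(1)$ in $L^1$ after normalization. Let $\varepsilon\to0$ and use Steps 1 and 2 of Section S2. We obtain
$$a_n^{-1}Q_n(\rho_ns)\Rightarrow\mathbb W(s)-s^\top\Gamma s$$
in finite-dimensional distributions. The chaining argument based on (S6), together with (F2), gives asymptotic equicontinuity. The convergence thus holds uniformly on compact sets.

**Step 4: the maximizer.** By (S6), $v(s)\le C|s|$. The function $v$ is even, being a limit of increment variances, and Brownian scaling gives $v(\lambda s)=\lambda v(s)$ for $\lambda>0$. For $s\ne0$,
$$\xi_u(s)\ge\mathbb B_{u,s}(0)-\int\mathcal R(-s^\top z)\,\mu_u(dz),$$
and the right side is unbounded above. Hence $v(s)>0$.

By [3, Lemmas 2.5 and 2.6], the limit process tends to $-\infty$ as $|s|\to\infty$ and has a unique maximizer almost surely. Theorem 1 shows that $\hat\theta/\rho_n$ is tight, so the argmax theorem [3, Theorem 2.7] gives the stated convergence.

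When $d=1$, we have $v(s)=v(1)|s|$, so $\mathbb W$ is $\sqrt{v(1)}$ times a two-sided Brownian motion. The last assertion follows by scaling. ∎
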